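\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\un}{{\boldsymbol 1}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Jo}{J_\bot}
\newcommand{\eps}{\varepsilon}

\title{Exact Communication Requirements of a Distributed Stochastic Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

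\begin{abstract}
This paper determines how rarely the nodes of a network may communicate in a distributed stochastic approximation algorithm whose random gossip matrices are row stochastic, and column stochastic in the mean. Bianchi, Fort and Hachem gave a sufficient condition on the step sizes and the spectral gaps for almost sure convergence and stability. We replace it by three conditions which are necessary and sufficient to guarantee, respectively, agreement along bounded trajectories, convergence of bounded trajectories, and stability. Neither sequence has to be monotone or regular. The convergence condition is exact for every intermittently activated gossip protocol that is not doubly stochastic: when it is violated, the algorithm fails with probability one on a noiseless quadratic problem. With step sizes $1/n$, the threshold for the expected number of exchanges up to time $n$ is $\log n\log\log n$, whereas the earlier condition asks for more than $\sqrt n$.
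\end{abstract}

\section{Introduction}

A stochastic approximation algorithm looks for a zero of a function by making small moves along noisy evaluations of that function. When the evaluations are collected by several agents, each agent is pulled in its own direction, and only the average of these directions is relevant. The agents must then communicate, and it is natural to ask how often.

We consider $N\geq2$ nodes, where node $i$ holds an estimate $\theta_{n,i}\in\bR^d$. Iteration $n$ has two parts.

\noindent{\tt [Local step]} With an observation $Y_{n,i}$ and a deterministic step size $\gamma_n$, node $i$ forms
\[
\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}\ .
\]
\noindent{\tt [Gossip step]} With a random row-stochastic matrix $W_n=[w_n(i,j)]$, it then sets
\[
\theta_{n,i}=\sum_{j=1}^Nw_n(i,j)\,\tilde\theta_{n,j}\ .
\]
The strength of the gossip step is measured by the spectral gap $p_n=1-\rho_n$, where $\rho_n$ is the spectral norm of $\bE[W_n^T(I_N-\un\un^T/N)W_n]$. For matrices that are column stochastic in the mean, Bianchi, Fort and Hachem \cite[Theorems 1--3]{bfh} proved almost sure convergence and stability. Their results allow $p_n$ to vanish, provided in particular that
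\begin{equation}\label{eq:old}
\gamma_n/p_n=O(n^{-\alpha})\quad\text{for some }\alpha>1/2\ .
\end{equation}

{\bf Contributions.} We call $(\gamma_n,\rho_n)_{n\geq1}$ the \emph{schedule}, and we characterize the schedules for which the conclusions of \cite[Theorems 1--3]{bfh} hold.
\begin{itemize}
\item Convergence of bounded trajectories is guaranteed if and only if an explicit condition (C) holds. This condition is necessary for \emph{each} intermittently activated protocol that is not doubly stochastic, such as broadcast gossip on any connected graph.
\item A strictly weaker condition (A) characterizes agreement, as well as convergence with doubly stochastic matrices. Thus one-way communication may fail to converge on a schedule where two-way communication succeeds.
\item Under the growth assumptions of \cite{bfh}, stability is guaranteed if and only if a stronger condition (S) holds.
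\item For regular schedules, (C) reads $(\gamma_n/p_n)\log(\gamma_1+\dots+\gamma_n)\to0$ and (S) reads $\sum_n\gamma_n^2/p_n<\infty$. When $\gamma_n=n^{-\xi}$ and $p_n\propto n^{-\eta}$, the range $\eta<\xi-1/2$ of \cite{bfh} becomes $\eta<\xi$ for convergence and $\eta<2\xi-1$ for stability.
\end{itemize}
The central limit theorems of \cite{bfh} are not considered here.

\medskip
{\bf Motivations and examples.} The typical task is to minimize $\sum_iF_i(\theta)$ when only node $i$ can evaluate $F_i$. Then $Y_{n,i}$ is a noisy value of $-\nabla F_i(\theta_{n-1,i})$. In a wireless network, a transmission often costs much more than a local step, so one would like $W_n$ to equal the identity most of the time. One would also like to avoid the feedback links needed by doubly stochastic matrices. Our results say how far these two savings can be combined.

\medskip
{\bf Position w.r.t. existing works.} Algorithms of this type go back to \cite{tba}. The closest work is \cite{bfh}, whose model we adopt. It was extended in \cite{mbf} to matrices that depend on the estimates and need not be column stochastic in the mean. Broadcast schemes are studied by weak convergence methods in \cite{sis}, and convex optimization over dependent networks is treated in \cite{at}. In these three papers the network mixes at a rate bounded away from zero.

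Increasingly sparse communication is analyzed in \cite{sjk} for distributed estimation, with a number of transmissions of order $n^\delta$, $\delta>1/2$, and in \cite{sjbk} for strongly convex optimization. A sufficient condition of the form $\sum_n\gamma_n^2/p_n<\infty$ appears in \cite{sn} for convex problems, with a damping factor in the role of $p_n$. Step sizes accumulated between two synchronizations are used in \cite{llcz} for local stochastic gradient descent with exact averaging. For a different algorithm, subject to delays, \cite{rrk} identifies the vanishing of the step sizes accumulated over a delay as the key sufficient condition. Condition (A) is in the same spirit. To our knowledge, no necessary and sufficient condition was available for the model of \cite{bfh}.

Several of our tools have a history. That gossip decreases convex functionals in the mean is used in \cite{tn}, and the idea of paying for the fluctuations of the average with the decrease of the disagreement is taken from \cite{fh}. Our separation of large and small weights follows the treatment of Rademacher sums in \cite{ms}. Condition (C) refines the condition $\sum_ne^{-c/\gamma_n}<\infty$ known for centralized algorithms with bounded noise \cite{benaim}, and the last step of the convergence proof is the ODE method \cite{kc,benaim}. The two estimates specific to this paper are an exponential inequality for gossip driven by adapted inputs (Lemma~\ref{lem:upper}) and a matching lower bound for an arbitrary protocol (Lemma~\ref{lem:lower}).

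\medskip
Section~\ref{sec:model} describes the model and Section~\ref{sec:cv} states the main results. Section~\ref{sec:rates} turns the conditions into communication rates, and Section~\ref{sec:appli} gives an application. All the theorems are proved in the appendix.

\section{The model and the basic assumptions}\label{sec:model}

We store the estimates and the observations as the rows of $N\times d$ matrices $\bth_n$ and $\bY_n$, so that
\begin{equation}\label{eq:algo}
\bth_n=W_n(\bth_{n-1}+\gamma_n\bY_n)\ .
\end{equation}
Set $J:=\un\un^T/N$ and $\Jo:=I_N-J$. For a matrix $x$ with $N$ rows, $|x|$ is the Frobenius norm, $\la x\ra$ is the average of the rows, and $x_\bot:=\Jo x$ is the \emph{disagreement}. The matrix with all rows equal to $\theta$ is written $\un\otimes\theta$. Finally,
\[
\Phi_{n,m}:=W_n\cdots W_{m+1}\ ,\qquad\Phi_{m,m}:=I_N\ ,\qquad t_n:=\gamma_1+\dots+\gamma_n\ ,\qquad t_0:=0\ .
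\]

\subsection{Observation and Network Models}

Let $(\mu_\bth)$ be a probability kernel on $\bR^{N\times d}$. The processes $(\bth_n)$, $(\bY_n)$ and $(W_n)$ are adapted to a filtration $(\cF_n)$, and $\bE|\bth_0|^2<\infty$.

\begin{assum}\label{hyp:model} For every $n\geq1$, almost surely:
\begin{enumerate}[a)]
\item $W_n$ has nonnegative entries, $W_n\un=\un$ and $\un^T\bE[W_n\,|\,\cF_{n-1},\bY_n]=\un^T$.
\item The law of $\bY_n$ given $\cF_{n-1}$ is $\mu_{\bth_{n-1}}$.
\item The spectral norm of $\bE[W_n^T\Jo W_n\,|\,\cF_{n-1}]$ is at most $\rho_n$, a deterministic number in $[0,1]$.
\end{enumerate}
\end{assum}

\begin{assum}\label{hyp:step}
$\gamma_n>0$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.
\end{assum}

The matrices need not be independent. Since $\Jo W_n=\Jo W_n\Jo$, Assumption~\ref{hyp:model}c) gives, for every $\cF_m$-measurable $x$,
\begin{equation}\label{eq:contract}
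\bE\big[\,|\Jo\Phi_{n,m}x|^2\,\big|\,\cF_m\big]\leq\rho_{m+1}\cdots\rho_n\,|x_\bot|^2\ .
\end{equation}

\subsection{Illustration: Intermittent Gossip Schemes}

A \emph{protocol} is an i.i.d.\ sequence $(W'_n)$ of nonnegative row-stochastic matrices such that $\bar W:=\bE W'_1$ is doubly stochastic and the spectral norm $\rho$ of $\bE[W_1'^T\Jo W'_1]$ is less than one. It is called doubly stochastic if $\un^TW'_1=\un^T$ almost surely. On a connected graph, pairwise gossip \cite{boyd} is a doubly stochastic protocol, and broadcast gossip \cite{aysal} is a protocol that is not doubly stochastic.

Let $(B_n)$ be independent Bernoulli variables with means $b_n$, independent of the protocol, and let $(B_n,W'_n)$ be independent of $(\cF_{n-1},\bY_n)$. The \emph{intermittent scheme}
\begin{equation}\label{eq:thin}
W_n=B_nW'_n+(1-B_n)I_N\ ,\qquad\rho_n=1-(1-\rho)b_n\ ,
\end{equation}
satisfies Assumptions~\ref{hyp:model}a) and \ref{hyp:model}c), with equality in the latter. We say that an \emph{exchange} occurs when $B_n=1$.

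Two protocols with $\rho=0$ will be useful. \emph{Exact averaging} is $W'_n=J$. In the \emph{random leader} protocol, $W'_n=\un e_i^T$, where $i$ is uniform and $(e_i)$ is the canonical basis. Either one realizes any sequence $(\rho_n)$, by taking $b_n=1-\rho_n$.

\section{Convergence results}\label{sec:cv}

\subsection{Assumptions on the distributions $\mu_\bth$}

Set $H(\bth):=\int y\,\mu_\bth(dy)$. The \emph{mean field} is $h(\theta):=\la H(\un\otimes\theta)\ra$.

\begin{assum}\label{hyp:V}
The function $h$ is continuous. There is a continuously differentiable $V:\bR^d\to\bR^+$ such that $\nabla V^Th\leq0$ and such that $V(\cL)$ has an empty interior, where $\cL:=\{\nabla V^Th=0\}$.
\end{assum}

\begin{assum}\label{hyp:H} For every $M>0$:
\begin{enumerate}[a)]
\item $\sup_{|\bth|\leq M}\int|y|^2\mu_\bth(dy)<\infty$.
\item $\sup\{|\la H(\bth)\ra-h(\la\bth\ra)|:|\bth|\leq M,\ |\bth_\bot|\leq r\}\to0$ as $r\to0$.
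\end{enumerate}
\end{assum}

Both assumptions are implied by their counterparts in \cite{bfh}.

\subsection{Conditions on the schedule}

We cut time into periods over which the mean square disagreement is at least halved. Set $n_0:=0$ and
\[
n_k:=\inf\{n>n_{k-1}:\rho_{n_{k-1}+1}\cdots\rho_n\leq1/2\}\ .
\]
When the $n_k$ are finite, the $k$th \emph{epoch} is $\cE_k:=\{n_{k-1}+1,\dots,n_k\}$. By \eqref{eq:contract}, for $\cF_{n_{k-1}}$-measurable $x$,
\begin{equation}\label{eq:epoch}
\bE\big[\,|\Jo\Phi_{n_k,n_{k-1}}x|^2\,\big|\,\cF_{n_{k-1}}\big]\leq\tfrac12|x_\bot|^2\ .
\end{equation}
The \emph{weight} of a set of instants is the sum of their step sizes, and $\Gamma_k$ denotes the weight of $\cE_k$. For an integer $j\geq0$ and $\eps>0$, define
\begin{gather*}
I_j(\eps):=\{n:j\eps<t_n\leq(j+1)\eps\}\ ,\qquad\cK_j:=\{k\geq1:j\leq t_{n_{k-1}}<j+1\}\ ,\\
\kappa_j(\eps):=\min\Big\{|S|:S\subset\cK_j,\ \sum_{k\in S}\Gamma_k\geq\eps\Big\}\ ,\qquad\min\emptyset:=\infty\ .
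\end{gather*}
Thus $\kappa_j(\eps)$ is the least number of epochs that carry a weight $\eps$ within the $j$th unit of the time scale $t_n$. The three conditions are as follows.
\begin{itemize}
\item[(A)] For every $\eps>0$, $\ \sum_j\prod_{n\in I_j(\eps)}\rho_n<\infty$.
\item[(C)] All the $n_k$ are finite and, for every $\eps>0$, $\ \sum_j2^{-\kappa_j(\eps)}<\infty$.
\item[(S)] All the $n_k$ are finite and $\sum_k\Gamma_k^2<\infty$.
\end{itemize}
Theorem~\ref{th:rates} below shows that (S) $\Rightarrow$ (C) $\Rightarrow$ (A). It also shows that (S) holds under \eqref{eq:old}, or when $\sup_n\rho_n<1$.

\subsection{Almost sure convergence of the distributed algorithm}

\begin{theo}\label{th:cv}
Let Assumptions \ref{hyp:model}--\ref{hyp:H} hold, and set $\Omega_b:=\{\sup_n|\bth_n|<\infty\}$.
\begin{enumerate}[a)]
\item Under (C), almost surely on $\Omega_b$,
\begin{equation}\label{eq:cv}
\bth_{\bot,n}\to0\quad\text{and}\quad\la\bth_n\ra\text{ converges to a connected component of }\cL\ .
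\end{equation}
\item Under (A), $\bth_{\bot,n}\to0$ almost surely on $\Omega_b$. If the $W_n$ are also doubly stochastic, then \eqref{eq:cv} holds almost surely on $\Omega_b$.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:cv}. Part a) contains Theorems 1 and 2 of \cite{bfh}, and it dispenses with the hypothesis $\gamma_n/\gamma_{n-1}\to1$ of the former.

\subsection{Necessity of the conditions}

Our \emph{test problem} is the noiseless minimization of $\sum_i|\theta-e_i|^2/2$ over $\bR^N$:
\[
d=N\ ,\qquad Y_{n,i}=e_i-\theta_{n-1,i}\ ,\qquad\theta_\star=\un/N\ .
\]
It satisfies Assumptions \ref{hyp:V} and \ref{hyp:H}, and their counterparts in \cite{bfh}, with $V(\theta)=|\theta-\theta_\star|^2$ and $\cL=\{\theta_\star\}$. All its trajectories are bounded: once $\gamma_n\leq1$, each estimate is a convex combination of the previous estimates and of the $e_i$.

\begin{theo}\label{th:nec}
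Let Assumption~\ref{hyp:step} hold. Run the intermittent scheme \eqref{eq:thin} on the test problem, with any protocol and any initial point.
\begin{enumerate}[a)]
\item If the protocol is not doubly stochastic and (C) fails, then almost surely $\bth_n$ does not converge to $\un\otimes\theta_\star$.
\item If (A) fails, and if $\rho=0$ or $\sup_nb_n<1$, then almost surely $\bth_{\bot,n}$ does not converge to zero.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:nec}. Applying it to the random leader protocol and to exact averaging, we obtain the announced characterization.

\begin{coro}
Fix $N\geq2$ and a schedule satisfying Assumption~\ref{hyp:step}. Consider all the instances of Assumptions \ref{hyp:model}--\ref{hyp:H}, in any dimension, with this schedule and with $\bP(\Omega_b)=1$. Then \eqref{eq:cv} holds almost surely for all of them if and only if (C) holds. It holds almost surely for all those with doubly stochastic matrices if and only if (A) holds. Condition (A) is also equivalent to almost sure agreement in all the instances.
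\end{coro}

The two conditions exclude two different accidents. Condition (A) excludes long silences. Condition (C) also excludes a run of exchanges that favor the same nodes. To displace the consensus, such a run has to last about $\kappa_j(\eps)$ epochs, and its probability is exponentially small in that number.

\subsection{Stability}

We use the growth conditions of \cite[Theorem 3]{bfh}.
\begin{itemize}
\item[] ST1. $\nabla V$ is Lipschitz and the level sets $\{V\leq M\}$ are compact.
\item[] ST2. For some constant $C$ and all $\bth$,
\[
\int|y|^2\mu_\bth(dy)\leq C\big(1+V(\la\bth\ra)+|\bth_\bot|^2\big)\ ,\qquad|\la H(\bth)\ra-h(\la\bth\ra)|\leq C|\bth_\bot|\ .
\]
\end{itemize}

\begin{theo}\label{th:stab}
Fix $N\geq2$ and a schedule satisfying Assumption~\ref{hyp:step}.
\begin{enumerate}[a)]
\item Under (S), Assumptions \ref{hyp:model} and \ref{hyp:V}, ST1 and ST2, we have $\bP(\Omega_b)=1$, and \eqref{eq:cv} holds almost surely.
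\item If (S) fails, there is a noiseless instance with $d=1$ and independent doubly stochastic matrices which satisfies all the other hypotheses of a), with $\cL=\{0\}$, and for which $\bP(\la\bth_n\ra\to\infty)\geq1/2$.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:stab}.

\begin{remark}
Theorems \ref{th:cv}a) and \ref{th:stab}a) use Assumption~\ref{hyp:model}c) only through \eqref{eq:epoch}. They therefore hold for any deterministic times $0=n_0<n_1<\cdots$ that satisfy \eqref{eq:epoch}, with (C) and (S) computed from these times. This covers networks that are only jointly connected. For the networks of \cite{at}, equally spaced times can be used, by \cite[Lemma 5]{at}.
\end{remark}

\section{Communication rates}\label{sec:rates}

Recall that $p_n=1-\rho_n$, and set $\delta_n:=\gamma_n/p_n$. Statements about $\delta_n$ concern large $n$ only, and presuppose that $p_n>0$ for such $n$.

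\begin{theo}\label{th:rates} Let Assumption~\ref{hyp:step} hold.
\begin{enumerate}[a)]
\item (S) implies (C), and (C) implies (A).
\item If $\sum_n\gamma_n\delta_n<\infty$, then (S) holds. If $\delta_n\log t_n\to0$, then (C) holds.
\item If (C) holds, or if (A) holds and $\inf_n\rho_n>0$, then
\begin{equation}\label{eq:budget}
\frac{p_1+\dots+p_n}{t_n\log t_n}\to\infty\ .
\end{equation}
\item If $(\delta_n)$ is nonincreasing, both implications in b) are equivalences. If also $\inf_n\rho_n>0$, then (A) and (C) are equivalent.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:rates}. The table gives two examples. In the first, $1/2<\xi\leq1$, $\eta\geq0$ and $0<a<1$. In the second, $(\ell_n)$ is positive and nondecreasing, and $\ell_n\leq n/2$.

\begin{center}\small
\begin{tabular}{l|c|c|c}
Schedule&Condition \eqref{eq:old}&(S)&(C), (A)\\\hline
$\gamma_n=n^{-\xi}$, $p_n=an^{-\eta}$&$\eta<\xi-\frac12$&$\eta<2\xi-1$&$\eta<\xi$\\
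$\gamma_n=1/n$, $p_n=\ell_n/n$&$\ell_n\geq cn^\alpha$, $\alpha>\frac12$&$\sum_n\frac1{n\ell_n}<\infty$&$\frac{\ell_n}{\log\log n}\to\infty$
\end{tabular}
\end{center}

Testing Assumption~\ref{hyp:model}c) on a vector orthogonal to $\un$ shows that $p_n\leq\bP(W_n\neq I_N)$. Hence \eqref{eq:budget} is a lower bound on the expected number of exchanges, however they are placed in time. For $\gamma_n=1/n$, Condition (C) forces this number to grow faster than $\log n\log\log n$. The second row of the table shows that the extra factor may diverge as slowly as one wishes.

To separate (A) from (C), take $\gamma_n=1/n$, put $\rho_n=0$ at the times $\lceil e^{k/\log k}\rceil$, $k\geq3$, and put $\rho_n=1$ otherwise. The weight between two such times tends to zero, so (A) holds. But $p_1+\dots+p_n\sim\log n\log\log n$, so (C) fails. On the test problem, exact averaging then converges to $\theta_\star$. With a random leader, the nodes agree asymptotically, but their common value almost surely does not converge to $\theta_\star$.

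\section{An Application Framework}\label{sec:appli}

Let $F_1,\dots,F_N$ be nonnegative, possibly nonconvex functions with Lipschitz gradients. Suppose that $F:=N^{-1}\sum_iF_i$ has compact level sets and that its set of critical values has an empty interior. Let $Y_{n,i}$ be $-\nabla F_i(\theta_{n-1,i})$ plus a centered, square integrable noise, the noise vectors being i.i.d.\ over time. Then $h=-\nabla F$, and Assumption~\ref{hyp:V} and ST1 hold with $V=F$. Condition ST2 follows from the Lipschitz property and from the bound $|\nabla F_i|^2\leq CF_i$, which holds for any nonnegative function with a Lipschitz gradient.

Take $\gamma_n=1/n$, and use broadcast gossip on a connected graph with $b_n=\min(1,(\log n)^{1+\eps}/n)$, $\eps>0$. By Theorems \ref{th:stab} and \ref{th:rates}, the estimates are almost surely bounded, reach agreement and converge to the critical set of $F$. No projection or feedback link is used, and the expected number of broadcasts during the first $n$ iterations is $O((\log n)^{2+\eps})$.

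\appendix

\subsection{Notations and preliminary facts}

The letter $C$ denotes a deterministic constant that may change from line to line. We write $\|x\|_\infty$ for the largest absolute entry of $x$ and $\|x\|$ for its spectral norm. Any nonnegative row-stochastic $\Phi$ satisfies
\begin{equation}\label{eq:basic}
\|\Phi x\|_\infty\leq\|x\|_\infty\ ,\qquad|\Phi x|\leq\sqrt N|x|\ ,\qquad|\Jo\Phi x|\leq\sqrt N|x_\bot|\ .
\end{equation}
If $x$ has rows $x_j$, convexity gives $|W_nx|^2\leq\sum_{i,j}w_n(i,j)|x_j|^2$. So, for $x$ measurable with respect to $(\cF_{n-1},\bY_n)$,
\begin{equation}\label{eq:jensen}
\bE\big[\,|W_nx|^2\,\big|\,\cF_{n-1},\bY_n\big]\leq|x|^2\ .
\end{equation}

We use two classical facts on nonnegative adapted processes $(Z_n)$. First, a supermartingale satisfies $\bP(\sup_nZ_n\geq y)\leq\bE Z_0/y$. Second, $Z_n$ has an almost sure finite limit if $\bE[Z_n|\cF_{n-1}]\leq Z_{n-1}+\zeta_n$, where $\zeta_n\geq0$ is $\cF_{n-1}$-measurable and $\sum_n\zeta_n<\infty$ almost surely \cite{rs}.

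When all the $n_k$ are finite, set $m_j:=\min\{n_k:t_{n_k}\geq j\}$. The epochs indexed by $\cK_j$ make up the $j$th \emph{window} $\{m_j+1,\dots,m_{j+1}\}$. If $\Gamma_k\to0$, then $t_{m_j}-j\to0$, so the weight of this window tends to one. Condition (C) implies $\Gamma_k\to0$, since otherwise $\kappa_j(\eps)=1$ infinitely often for some $\eps$.

\begin{lemma}\label{lem:self}
Let $r_n\in[0,1]$. Each of the following statements holds either for all $c>0$ or for none.
\begin{enumerate}[i)]
\item For every $\eps>0$, $\sum_je^{-c\kappa_j(\eps)}<\infty$ (all the $n_k$ being finite).
\item For every $\eps>0$, $\sum_j\prod_{n\in I_j(\eps)}r_n^c<\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By monotonicity, it suffices to pass from $c$ to $c/m$ for any integer $m\geq1$. Splitting an optimal set of epochs into $m$ parts of nearly equal cardinality gives $\kappa_j(\eps/m)\leq1+\kappa_j(\eps)/m$, which settles i). For ii), $I_j(\eps)$ is the union of $m$ consecutive sets $I_i(\eps/m)$, and the geometric mean of the $m$ corresponding products is at most their sum.
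\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:cv}}\label{app:cv}

The main estimate concerns the response of the network to inputs that sum to zero over the nodes.

\begin{lemma}\label{lem:upper}
Suppose Assumption~\ref{hyp:model}a) and \eqref{eq:epoch}, and fix $k_0<k_1$. Let $G_n\in\bR^N$ be $\cF_{n-1}$-measurable, with $\la G_n\ra=0$ and $\|G_n\|_\infty\leq g_n$. Assume that the $g_n$ are deterministic and that $a_k:=\sum_{n\in\cE_k}g_n\leq1$ for $k_0<k\leq k_1$. Set $X_{n_{k_0}}=0$ and $X_n=W_n(X_{n-1}+G_n)$. There is $C_N\geq1$, depending on $N$ only, such that for all $x>0$,
\[
\bP\Big(\max_{n_{k_0}\leq n\leq n_{k_1}}\|X_n\|_\infty\geq x\Big)\leq C_N\exp\Big(-x+C_N\sum_{k=k_0+1}^{k_1}a_k^2\Big)\ .
\]
\end{lemma}
\begin{IEEEproof}
Here constants depend on $N$ only. Define positive vectors by $z_{n_{k_0}}=\un$ and
\[
z_n=W_n\,\mathrm{diag}(e^{G_{n,1}},\dots,e^{G_{n,N}})\,z_{n-1}\ .
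\]
By convexity of the exponential and induction, $e^{X_{n,i}}\leq z_{n,i}\leq N\la z_n\ra$.

Fix $k$, and write $z=z_{n_{k-1}}$ and $a=a_k$. For $n_{k-1}\leq n\leq n_k$, we have entrywise
\[
e^{-a}\Phi_{n,n_{k-1}}z\leq z_n\leq e^a\Phi_{n,n_{k-1}}z\ .
\]
As $a\leq1$ and $\|z\|_\infty\leq N\la z\ra$, it follows that $|z_n-\Phi_{n,n_{k-1}}z|\leq Ca\la z\ra$. By \eqref{eq:basic} and \eqref{eq:epoch},
\begin{gather}
\la z_n\ra\leq C\la z\ra\ ,\qquad|z_{\bot,n}|\leq\sqrt N|z_\bot|+Ca\la z\ra\ ,\label{eq:z1}\\
\bE\big[\,|z_{\bot,n_k}|\,\big|\,\cF_{n_{k-1}}\big]\leq2^{-1/2}|z_\bot|+Ca\la z\ra\ .\label{eq:z2}
\end{gather}
Next we use Assumption~\ref{hyp:model}a), the bound $e^y\leq1+y+y^2$ on $[-1,1]$, and the identity $G_n^Tz_{n-1}=G_n^Tz_{\bot,n-1}$. They give
\[
\bE[\la z_n\ra\,|\,\cF_{n-1}]=\frac1N\sum_ie^{G_{n,i}}z_{n-1,i}\leq\la z_{n-1}\ra+g_n|z_{\bot,n-1}|+g_n^2\la z_{n-1}\ra\ .
\]
Summing over $n\in\cE_k$ and using \eqref{eq:z1}, we obtain
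\begin{equation}\label{eq:z3}
\bE[\la z_{n_k}\ra\,|\,\cF_{n_{k-1}}]\leq(1+Ca^2)\la z\ra+\sqrt N\,a\,|z_\bot|\ .
\end{equation}
To absorb the last term, set
\[
\beta_k:=\sqrt N\sum_{l=k+1}^{k_1}2^{-(l-k-1)/2}a_l\ ,\qquad Z_k:=\la z_{n_k}\ra+\beta_k|z_{\bot,n_k}|\ .
\]
Since $\beta_{k-1}=\sqrt Na_k+2^{-1/2}\beta_k$, inequalities \eqref{eq:z2} and \eqref{eq:z3} yield
\[
\bE[Z_k\,|\,\cF_{n_{k-1}}]\leq(1+Ca_k^2+Ca_k\beta_k)\,Z_{k-1}\ .
\]
Moreover $Z_{k_0}=1$, and $\sum_ka_k\beta_k\leq C\sum_ka_k^2$ because $2a_ka_l\leq a_k^2+a_l^2$. Dividing $Z_k$ by the product of the above factors gives a supermartingale, whence
\[
\bP\big(\max_kZ_k\geq y\big)\leq y^{-1}\exp\Big(C\sum_ka_k^2\Big)\ .
\]
For $n\in\cE_k$ we have $X_{n,i}\leq1+\max_{i'}X_{n_{k-1},i'}\leq1+\log(NZ_{k-1})$. It remains to take $y=e^{x-1}/N$ and to repeat the argument with $-G_n$.
\end{IEEEproof}

The next lemma is a standard form of the ODE method \cite{kc,benaim}. We prove it because $h$ is only continuous.

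\begin{lemma}\label{lem:ode}
Under Assumptions \ref{hyp:step} and \ref{hyp:V}, let $(x_n)$ be a bounded sequence in $\bR^d$ such that
\begin{equation}\label{eq:kc}
\lim_{m\to\infty}\ \max_{n\geq m:\ t_n\leq t_m+1}\Big|x_n-x_m-\sum_{l=m+1}^n\gamma_lh(x_{l-1})\Big|=0\ .
\end{equation}
Then the limit points of $(x_n)$ form a connected subset of $\cL$.
\end{lemma}
\begin{IEEEproof}
We have $x_n-x_{n-1}\to0$, so the limit set is connected. Let $x(\cdot)$ be the piecewise affine function with $x(t_n)=x_n$. By \eqref{eq:kc}, $x(t+s)-x(t)-\int_t^{t+s}h(x(u))du\to0$ as $t\to\infty$, uniformly in $s\in[0,1/2]$. By the Arzel\`a--Ascoli theorem, any sequence $\tau_i\to\infty$ has a subsequence along which $x(\tau_i+\cdot)$ converges uniformly on $[0,1/2]$ to a solution $y$ of $\dot y=h(y)$.

Suppose that $V(x(t))$ has no limit. Choose $v<v'$ strictly between its lower and upper limits, with $v\notin V(\cL)$. There are $\tau_i<\tau'_i$ tending to infinity such that $V(x(\tau_i))=v$, $V(x(\tau'_i))=v'$ and $V(x(\cdot))\geq v$ on $[\tau_i,\tau'_i]$. Extract a limit $y$ as above. Uniform convergence and $v\neq v'$ keep $\tau'_i-\tau_i$ away from zero. Hence $V(y(s))\geq v=V(y(0))$ for small $s$. But $y(0)\notin\cL$, so $V\circ y$ has a negative derivative at zero, a contradiction.

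Thus $V(x(t))$ converges, and $V\circ y$ is constant for every limit $y$. This gives $y(0)\in\cL$, and every limit point of $(x_n)$ is of the form $y(0)$.
\end{IEEEproof}

We now prove the theorem. It suffices to work on $\Omega_M:=\{\sup_n|\bth_n|\leq M\}$ for a fixed integer $M$. Let $\chi_n$ be the indicator of $\{|\bth_{n-1}|\leq M\}$, and set $H_n:=\chi_nH(\bth_{n-1})$ and $\xi_n:=\chi_n\bY_n-H_n$. By Assumption~\ref{hyp:H}a), there is $K>0$ such that $|H_n|\leq K$ and $\bE[|\xi_n|^2|\cF_{n-1}]\leq K^2$. Also $\bE[\xi_n|\cF_{n-1}]=0$. On $\Omega_M$, for $m\leq n$,
\begin{equation}\label{eq:dec}
\bth_n=\Phi_{n,m}\bth_m+\un\otimes\sum_{l=m+1}^n\gamma_l\la H_l\ra+X_{n,m}+U_{n,m}\ ,
\end{equation}
where
\[
X_{n,m}:=\sum_{l=m+1}^n\gamma_l\Phi_{n,l-1}H_{\bot,l}\ ,\qquad U_{n,m}:=\sum_{l=m+1}^n\gamma_l\Phi_{n,l-1}\xi_l\ .
\]

{\em The noise term.} We have $U_{n,m}=W_n(U_{n-1,m}+\gamma_n\xi_n)$. By \eqref{eq:jensen}, $|U_{n,m}|^2+K^2\sum_{l=n+1}^{m'}\gamma_l^2$ is a supermartingale for $m\leq n\leq m'$. Hence
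\[
\bP\Big(\max_{m\leq n\leq m'}|U_{n,m}|\geq\eps\Big)\leq K^2\eps^{-2}\sum_{l=m+1}^{m'}\gamma_l^2\ .
\]
By the Borel--Cantelli lemma, for any deterministic nondecreasing sequence of integers $(m'_j)$,
\begin{equation}\label{eq:U}
\max_{m'_j\leq n\leq m'_{j+1}}|U_{n,m'_j}|\to0\quad\text{almost surely.}
\end{equation}

{\em Proof of a).} Fix $\eps\in(0,1/2)$. For large $j$, the $j$th window has a weight in $[1/2,2]$ and $\kappa:=\kappa_j(\eps)$ satisfies $2\leq\kappa<\infty$. Call \emph{heavy} the $\kappa-1$ epochs of largest weight in this window, and \emph{light} the others. The heavy epochs have total weight less than $\eps$. Each light epoch therefore has $\Gamma_k\leq\eps/(\kappa-1)\leq1/\kappa$, so that $\sum_{\rm light}\Gamma_k^2\leq2/\kappa$.

Consider one column of $X_{n,m_j}$. By \eqref{eq:basic}, the terms coming from heavy epochs contribute at most $K\eps$ to each entry. For the other terms, apply Lemma~\ref{lem:upper} with $G_n$ equal to the same column of $s\kappa\gamma_nH_{\bot,n}/K$ on light epochs and to zero on heavy ones, where $s:=\eps/(4C_N)$. We may take $a_k\leq s\leq1$ and $\sum_ka_k^2\leq2s^2\kappa$. With $x=s\kappa\eps$, we get
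\[
\bP\Big(\max_{m_j\leq n\leq m_{j+1}}\|X_{n,m_j}\|_\infty\geq2K\eps\Big)\leq d\,C_N\exp\Big(-\frac{\eps^2\kappa_j(\eps)}{8C_N}\Big)\ .
\]
This is summable by (C) and Lemma~\ref{lem:self}. As $\eps$ is arbitrary,
\begin{equation}\label{eq:X}
\max_{m_j\leq n\leq m_{j+1}}|X_{n,m_j}|\to0\quad\text{almost surely.}
\end{equation}

By \eqref{eq:epoch}, $\bE|\Jo\Phi_{m_{j+1},m_j}|^2\leq N2^{-|\cK_j|}\leq N2^{-\kappa_j(1/2)}$ for large $j$. So $\Jo\Phi_{m_{j+1},m_j}\to0$ almost surely. Multiplying \eqref{eq:dec} by $\Jo$ and using \eqref{eq:U} and \eqref{eq:X}, we find that $\bth_{\bot,m_j}\to0$ almost surely on $\Omega_M$. Since $\Phi_{n,m}\bth_m=\un\otimes\la\bth_m\ra+\Phi_{n,m}\bth_{\bot,m}$, a second use of \eqref{eq:dec} gives
\[
\max_{m_j\leq n\leq m_{j+1}}\Big|\bth_n-\un\otimes\Big(\la\bth_{m_j}\ra+\sum_{l=m_j+1}^n\gamma_l\la H_l\ra\Big)\Big|\to0\ .
\]
In particular $\bth_{\bot,n}\to0$, and then $\la H_l\ra-h(\la\bth_{l-1}\ra)\to0$ by Assumption~\ref{hyp:H}b). A late interval of weight at most one meets at most three windows. Thus $x_n=\la\bth_n\ra$ satisfies \eqref{eq:kc}, and Lemma~\ref{lem:ode} applies.

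{\em Proof of b).} Fix $\eps>0$ and write $I_j(\eps)=\{m'_j+1,\dots,m'_{j+1}\}$. For large $j$ this set has weight at most $2\eps$, so $|X_{n,m'_j}|\leq2\sqrt NK\eps$ on it. By \eqref{eq:contract} and (A), $\Jo\Phi_{m'_{j+1},m'_j}\to0$ almost surely. From \eqref{eq:dec} and \eqref{eq:U} we get first $\limsup_j|\bth_{\bot,m'_j}|\leq C\eps$, and then, by \eqref{eq:basic}, $\limsup_n|\bth_{\bot,n}|\leq C\eps$. Here $C$ does not depend on $\eps$, so $\bth_{\bot,n}\to0$ almost surely on $\Omega_M$.

If the $W_n$ are doubly stochastic, then $\la\bth_n\ra=\la\bth_{n-1}\ra+\gamma_n\la H_n+\xi_n\ra$ on $\Omega_M$. The martingale $\sum_n\gamma_n\xi_n$ is bounded in $L^2$ and hence converges. Together with Assumption~\ref{hyp:H}b), this gives \eqref{eq:kc}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:nec}}\label{app:nec}

Set $u:=\un/N$. The next lemma shows, by a change of measure, that a bias of fixed size can be produced by acting only on a set of exchanges that carries a fixed weight.

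\begin{lemma}\label{lem:lower}
Consider a protocol that is not doubly stochastic. For every $\eps>0$ there is $\eta\in(0,1]$ with the following property. Let $\alpha_1,\dots,\alpha_Q\geq0$ have a sum at most $2$, and let $S\subset\{1,\dots,Q\}$ satisfy $\sum_{q\in S}\alpha_q\geq\eps$. Then the row vector
\[
f:=\sum_{q=1}^Q\alpha_q\,u^TW'_Q\cdots W'_q\Jo
\]
satisfies $\bP(|f|\geq\eta)\geq\frac\eta2\,4^{-|S|}$.
\end{lemma}
\begin{IEEEproof}
$\bullet$ {\em Change of measure.} Choose $i_0$ such that $\psi(W):=(u^TW-u^T)e_{i_0}$ is not almost surely zero at $W=W'_1$. Then $|\psi(W'_1)|\leq1$ and $\bE\psi(W'_1)=0$. Put $\Psi:=\bE[\psi(W'_1)W'_1]$ and $r^T:=u^T\Psi$. We have $\Psi\un=0$, hence $r^T\Jo=r^T$. Also $r\neq0$, since $r_{i_0}=\bE\psi(W'_1)^2$. Jensen's inequality gives $\|\Jo\bar W\|\leq\sqrt\rho$. Fix $s_0\in(0,1]$ such that $\lambda:=\sqrt\rho+s_0\|\Psi\|<1$.

For $s\in[0,s_0]$ and $\sigma_q\in\{-1,0,1\}$, let $\bP_s$ have density $\prod_q(1+s\sigma_q\psi(W'_q))$ with respect to $\bP$. Under $\bP_s$, the $W'_q$ are independent with means $M_q:=\bar W+s\sigma_q\Psi$. These satisfy
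\[
M_q\un=\un\ ,\qquad u^TM_q=u^T+s\sigma_qr^T\ ,\qquad\|\Jo M_q\|\leq\lambda\ .
\]

$\bullet$ {\em Expansion of the mean.} Let $R_0:=0$, $R_q:=M_q(R_{q-1}+\alpha_q\Jo)$ and $D_q(s):=\Jo R_{q-1}+\alpha_q\Jo$. Then
\[
\bE_sf=u^TR_Q=s\sum_{q=1}^Q\sigma_qr^TD_q(s)\ ,\qquad D_{q+1}(s)=\Jo M_qD_q(s)+\alpha_{q+1}\Jo\ .
\]
The matrices $D_q:=D_q(0)$ do not depend on the $\sigma_q$, and $\sum_q\|D_q\|\leq2/(1-\lambda)$. Moreover $D_1(s)=D_1$ and
\[
D_{q+1}(s)-D_{q+1}=\Jo M_q(D_q(s)-D_q)+s\sigma_q\Jo\Psi D_q\ .
\]
It follows that $\sum_q\|D_q(s)-D_q\|\leq2s\|\Psi\|/(1-\lambda)^2$. So, with $C$ depending on the protocol only,
\begin{equation}\label{eq:tilt}
\Big|\bE_sf-s\sum_q\sigma_qr^TD_q\Big|\leq Cs^2\ .
\end{equation}

$\bullet$ {\em Choice of the signs.} The matrix $\bar W$ is doubly stochastic, so it commutes with $\Jo$ and $\|\bar W\|\leq1$. Hence $D_q=\sum_{l\leq q}\alpha_l\bar W^{q-l}\Jo$. With $D_0:=0$, this gives $\alpha_q\Jo=D_q-D_{q-1}\bar W$, and therefore
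\[
\alpha_q|r|\leq|r^TD_q|+|r^TD_{q-1}|\ .
\]
Let $S':=(S\cup(S-1))\setminus\{0\}$. Summing over $q\in S$ gives $\sum_{q\in S'}|r^TD_q|\geq\eps|r|/2$. So some coordinate $i$ satisfies $\sum_{q\in S'}|r^TD_qe_i|\geq\eps|r|/(2N)$. Let $\sigma_q$ be the sign of $r^TD_qe_i$ for $q\in S'$, and zero otherwise. By \eqref{eq:tilt},
\[
\bE_sf_i\geq\frac{s\eps|r|}{2N}-Cs^2\geq2\eta
\]
for some $s\in(0,s_0]$ and $\eta\in(0,1]$ that depend only on $\eps$ and on the protocol. Since $f_i\leq2$, we get $\bP_s(f_i\geq\eta)\geq\eta/2$. The density of $\bP_s$ is at most $2^{|S'|}\leq4^{|S|}$, and the lemma follows.
\end{IEEEproof}

Call an interval of instants \emph{silent} if it contains no exchange. In the test problem $\bY_n=I_N-\bth_{n-1}$. So, over a late silent interval $\{m+1,\dots,m'\}$ of weight at least $\eps$,
\[
\bth_{\bot,m'}=\pi\,\bth_{\bot,m}+(1-\pi)\Jo\ ,\qquad\pi:=\prod_{n=m+1}^{m'}(1-\gamma_n)\in[0,e^{-\eps}]\ .
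\]
This has the following consequence.
\begin{quote}
$(*)$ If there are arbitrarily late silent intervals with weights bounded away from zero, then $\bth_{\bot,n}$ does not tend to zero.
\end{quote}

{\em Proof of b).} There is $c>0$ such that $1-b_n\geq\rho_n^c$ for all $n$. Indeed, $c=1$ works if $\rho=0$. If $\sup_nb_n<1$, use $1-b_n\geq e^{-Cb_n}$ and $\rho_n\leq e^{-(1-\rho)b_n}$. By Lemma~\ref{lem:self}, $\sum_j\prod_{n\in I_j(\eps)}(1-b_n)=\infty$ for some $\eps$. The second Borel--Cantelli lemma shows that almost surely infinitely many sets $I_j(\eps)$ are silent. Their weights tend to $\eps$, so $(*)$ applies.

{\em Proof of a).} The inequalities $1-\sum p_n\leq\prod\rho_n\leq\exp(-\sum p_n)$ and the definition of $n_k$ show that all the $n_k$ are finite if and only if $\sum_np_n=\infty$, and that in this case
\begin{equation}\label{eq:mass}
\tfrac12\leq\sum_{n\in\cE_k}p_n\leq1+\log2<2\ .
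\end{equation}
If some $n_k$ is infinite, then $\sum_nb_n<\infty$. There are finitely many exchanges, and $(*)$ applies. We may thus assume that all the $n_k$ are finite. By \eqref{eq:mass}, the expected number of exchanges in an epoch is at most $L:=2/(1-\rho)$.

Suppose that $\Gamma_k\geq\eps_0>0$ for infinitely many $k$. Independently of the others, each of these epochs contains at most $2L$ exchanges with probability at least $1/2$. When it does, it contains a silent interval of weight at least $(\eps_0-2L\max_{n\in\cE_k}\gamma_n)/(2L+1)$. Again $(*)$ applies almost surely.

There remains the case $\Gamma_k\to0$. Since (C) fails, Lemma~\ref{lem:self} provides $\eps>0$ such that
\begin{equation}\label{eq:div}
\sum_j4^{-(2L+1)\kappa_j(\eps)}=\infty\ .
\end{equation}
Let $\eta$ be given by Lemma~\ref{lem:lower} for $\eps/2$. We only consider $j$ so large that the $j$th window has weight at most $2$. The error $\Delta_n:=\bth_n-\un\otimes\theta_\star$ satisfies $\Delta_n=W_n(\Delta_{n-1}+\gamma_n\Jo-\gamma_n\Delta_{n-1})$. Unrolling this recursion over the window and using \eqref{eq:basic}, we see that
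\begin{equation}\label{eq:Xi}
\Delta_n\to0\quad\text{implies}\quad\Xi_j:=\sum_{n=m_j+1}^{m_{j+1}}\gamma_n\Phi_{m_{j+1},n-1}\Jo\to0\ .
\end{equation}

Let $T_1<\dots<T_Q$ be the exchange times in the window, and put $T_0:=m_j$ and $T_{Q+1}:=m_{j+1}$. The \emph{gaps} $\{T_{q-1}+1,\dots,T_q\}$ have weights $\alpha_q$, and the last gap is silent. Since $u^T\Jo=0$,
\[
u^T\Xi_j=\sum_{q=1}^Q\alpha_q\,u^TW'_{T_Q}\cdots W'_{T_q}\Jo\ .
\]
Define $\cA_j:=\{\alpha_{Q+1}\geq\eps/2\}\cup\{|u^T\Xi_j|\geq\eta\}$. These events are independent, because $\cA_j$ depends only on the variables $(B_n,W'_n)$ of the $j$th window.

Suppose that $\kappa:=\kappa_j(\eps)$ is finite, and fix $\kappa$ epochs of the window with total weight at least $\eps$. By Markov's inequality, with probability at least $1/2$ they contain at most $2L\kappa$ exchanges. They are then covered by at most $(2L+1)\kappa$ gaps. Condition on such a realization of $(B_n)$. Either $\alpha_{Q+1}\geq\eps/2$, or Lemma~\ref{lem:lower} applies with $|S|\leq(2L+1)\kappa$. Therefore
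\[
\bP(\cA_j)\geq\frac\eta4\,4^{-(2L+1)\kappa_j(\eps)}\ .
\]
By \eqref{eq:div}, almost surely infinitely many $\cA_j$ occur. By $(*)$ and \eqref{eq:Xi}, this excludes $\Delta_n\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:stab}}\label{app:stab}

{\em Proof of a).} Let $\Lambda>0$ be a Lipschitz constant of $\nabla V$. Then
\begin{equation}\label{eq:taylor}
V(\theta')\leq V(\theta)+\nabla V(\theta)^T(\theta'-\theta)+\tfrac\Lambda2|\theta'-\theta|^2\ ,\qquad|\nabla V|^2\leq2\Lambda V\ ,
\end{equation}
where the second bound follows from the first and from $V\geq0$. Define
\[
\cV(x):=1+V(\la x\ra)+\frac\Lambda{2N}|x_\bot|^2\ .
\]
Let $x$ be measurable with respect to $(\cF_{n-1},\bY_n)$. The increment $\la W_nx\ra-\la x\ra=\la W_nx_\bot\ra$ has zero conditional mean, and $N|\la W_nx_\bot\ra|^2+|\Jo W_nx|^2=|W_nx_\bot|^2$. By \eqref{eq:taylor} and \eqref{eq:jensen},
\[
\bE[\cV(W_nx)\,|\,\cF_{n-1},\bY_n]\leq\cV(x)\ .
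\]
Take $x=\bth_{n-1}+\gamma_n\bY_n$ and expand $\cV(x)$ using \eqref{eq:taylor}, ST2 and $\nabla V^Th\leq0$. This gives
\begin{gather*}
\bE[\cV(\bth_n)\,|\,\cF_{n-1}]\leq\cV(\bth_{n-1})+\zeta_n\ ,\\
\zeta_n:=C\gamma_n|\bth_{\bot,n-1}|\,\cV(\bth_{n-1})^{1/2}+C\gamma_n^2\,\cV(\bth_{n-1})\ .
\end{gather*}
Set $v_n:=\max_{l\leq n}\bE\cV(\bth_l)$, which is finite by induction. For $n\in\cE_k$, write
\[
\bth_{\bot,n-1}=\Jo\Phi_{n-1,0}\bth_0+\sum_{l=1}^{n-1}\gamma_l\Jo\Phi_{n-1,l}W_l\bY_l\ .
\]
If $l\in\cE_i$, the product $\Phi_{n-1,l}$ covers the whole of the epochs $i+1,\dots,k-1$. Apply \eqref{eq:epoch} to these epochs, \eqref{eq:basic} to the remaining factors at both ends, and ST2 to $\bY_l$. The $L^2$ norm of $\Jo\Phi_{n-1,l}W_l\bY_l$ is then at most $C2^{-(k-i)/2}\sqrt{v_{n-1}}$. The initial term obeys the same bound with $i=0$. By Minkowski's inequality, with $\Gamma_0:=1$,
\[
\big(\bE|\bth_{\bot,n-1}|^2\big)^{1/2}\leq C\tilde\Gamma_k\sqrt{v_{n-1}}\ ,\qquad\tilde\Gamma_k:=\sum_{i=0}^k2^{-(k-i)/2}\Gamma_i\ .
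\]
Since $\gamma_n\leq\tilde\Gamma_k$, the Cauchy--Schwarz inequality yields $\bE\zeta_n\leq C\gamma_n\tilde\Gamma_kv_{n-1}$. Hence $v_n\leq(1+C\gamma_n\tilde\Gamma_k)v_{n-1}$. Under (S),
\[
\sum_{k\geq1}\sum_{n\in\cE_k}\gamma_n\tilde\Gamma_k=\sum_{k\geq1}\Gamma_k\tilde\Gamma_k\leq C\sum_{k\geq0}\Gamma_k^2<\infty\ .
\]
So $(v_n)$ is bounded and $\sum_n\bE\zeta_n<\infty$. Therefore $\cV(\bth_n)$ has an almost sure finite limit, and $\bP(\Omega_b)=1$ by ST1. Finally, ST2 implies Assumption~\ref{hyp:H} and (S) implies (C), so Theorem~\ref{th:cv}a) gives \eqref{eq:cv}.

{\em Proof of b).} Use intermittent exact averaging with $b_n=p_n$. Choose $c>0$ such that $s_n:=c\gamma_n\leq1/2$ for all $n$, and define
\[
A_0:=0\ ,\qquad A_n:=(1-B_n)(A_{n-1}+s_n)\ ,\qquad\Sigma_n:=\frac1{2N}\sum_{l=1}^ns_lA_{l-1}\ .
\]

$\bullet$ We first show that $\Sigma_n\to\infty$ almost surely. If some $n_k$ is infinite, there are finitely many exchanges and $A_n\to\infty$, which suffices. Otherwise $\sum_k\Gamma_k^2=\infty$. Let $\iota_k$ be the indicator of the event that no exchange occurs strictly between $n_{k-1}$ and $n_k$. The $\iota_k$ are independent, and $\bE\iota_k>1/2$ by the definition of $n_k$. Thus
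\[
\bE\exp\Big(-\sum_k\iota_k\Gamma_k^2\Big)\leq\prod_k\frac{1+e^{-\Gamma_k^2}}2=0\ ,
\]
so $\sum_k\iota_k\Gamma_k^2=\infty$ almost surely. When $\iota_k=1$, we have $\sum_{n\in\cE_k}s_nA_{n-1}\geq\frac{c^2}2(\Gamma_k^2-\sum_{n\in\cE_k}\gamma_n^2)$. The claim follows because $\sum_n\gamma_n^2<\infty$.

$\bullet$ We now build the observations. Choose integers $1\leq l_1<l_2<\cdots$ with $\bP(\Sigma_{l_i}<i)\leq2^{-i-1}$, and let $r_n$ be the number of indices $i$ with $l_i\leq n$. Then $r_n\to\infty$, and the event $\cA:=\{\Sigma_n\geq r_n\text{ for all }n\}$ has probability at least $1/2$. The sequence $(r_n)$ takes each value finitely often. We can therefore choose numbers $\frac1{2N}\geq g(2)\geq g(3)\geq\dots>0$ such that
\[
\sum_{n\geq1}s_n\,g(2+r_{n-1})\leq1\ .
\]
Set $g(0):=0$, interpolate linearly, and extend $g$ to an odd function. Its Lipschitz constant is at most $1/(2N)$. Let $\sigma:=(1,-1,0,\dots,0)\in\bR^N$ and
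\[
Y_{n,i}:=c\,\big(\sigma_i\theta_{n-1,i}-g(\theta_{n-1,i})\big)\ ,\qquad\theta_{0,i}:=3\ .
\]
Then $H$ is Lipschitz and $h=-cg$. Assumption~\ref{hyp:V}, ST1 and ST2 hold with $V(\theta)=\theta^2$ and $\cL=\{0\}$.

$\bullet$ The maps $\theta\mapsto\theta+s_n(\sigma_i\theta-g(\theta))$ are increasing and vanish at zero. On $\bR^+$, the largest is that of node $1$ and the smallest is that of node $2$. Hence $0\leq\theta_{n,2}\leq\theta_{n,i}\leq\theta_{n,1}$ for all $n$ and $i$. Put $x_n:=\la\bth_n\ra$ and $y_n:=\theta_{n,1}-\theta_{n,2}$. Using $|g(\theta_{n,i})-g(x_n)|\leq y_n/(2N)$, and $0\leq g(\theta)\leq\theta/2$ on $\bR^+$, we obtain
\[
x_n\geq x_{n-1}+s_n\Big(\frac{y_{n-1}}{2N}-g(x_{n-1})\Big)\ ,\qquad y_n\geq(1-B_n)\Big(y_{n-1}+\frac{s_nx_{n-1}}2\Big)\ .
\]
On $\cA$, suppose that $x_l\geq2+r_l$ for all $l<n$, which is true for $n=1$. The second inequality gives $y_l\geq A_l$ for $l\leq n$. The first then gives
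\[
x_n\geq3+\Sigma_n-\sum_{l=1}^ns_l\,g(2+r_{l-1})\geq2+r_n\ .
\]
By induction, $x_n\to\infty$ on $\cA$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:rates}}\label{app:rates}

We use \eqref{eq:mass} and the equivalence stated just before it, both of which depend on the schedule only.

{\em Proof of a).} The Cauchy--Schwarz inequality gives $1/\kappa_j(\eps)\leq\eps^{-2}\sum_{k\in\cK_j}\Gamma_k^2$. Since $2^{-\kappa}\leq1/\kappa$, (S) implies (C). Next we show that (C) implies
\begin{equation}\label{eq:Ap}
\sum_j\exp\Big(-\sum_{n\in I_j(\eps)}p_n\Big)<\infty\quad\text{for every }\eps>0\ ,
\end{equation}
which gives (A) because $\rho_n\leq e^{-p_n}$. As $I_j(\eps)\supset I_{jm}(\eps/m)$ for any integer $m\geq1$, we may assume $\eps\leq1$. Since $\Gamma_k\to0$, the epochs contained in $I_j(\eps)$ have total weight at least $\eps/2$ for large $j$. Their indices lie in $\cK_{i-1}\cup\cK_i\cup\cK_{i+1}$, where $i=\lfloor j\eps\rfloor$. By \eqref{eq:mass},
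\[
\sum_{n\in I_j(\eps)}p_n\geq\frac12\min_{|i'-i|\leq1}\kappa_{i'}(\eps/6)\ .
\]
Each $i$ arises from at most $1+1/\eps$ values of $j$, so Lemma~\ref{lem:self} yields \eqref{eq:Ap}.

{\em Proof of b).} If $\sum_n\gamma_n\delta_n<\infty$, the Cauchy--Schwarz inequality gives $\sum_np_n=\infty$ and, for large $k$, $\Gamma_k^2\leq2\sum_{n\in\cE_k}\gamma_n\delta_n$. Hence (S) holds. If $\delta_n\log t_n\to0$, then $p_n\geq\gamma_n$ eventually, so $\sum_np_n=\infty$. Moreover $\Gamma_k\leq2\max_{n\in\cE_k}\delta_n=o(1/\log j)$, uniformly in $k\in\cK_j$. Thus $\kappa_j(\eps)/\log j\to\infty$, and (C) holds.

{\em Proof of c).} If $\inf_n\rho_n>0$, then $\rho_n\geq e^{-Cp_n}$, and (A) implies \eqref{eq:Ap} by Lemma~\ref{lem:self}. So \eqref{eq:Ap} holds in both cases. Let $C_\eps$ be the sum of that series and let $m:=\lfloor t_n/\eps\rfloor$. The sets $I_j(\eps)$, $j<m$, are disjoint subsets of $\{1,\dots,n\}$. By Jensen's inequality,
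\[
m\exp\big(-(p_1+\dots+p_n)/m\big)\leq C_\eps\ .
\]
The lower limit of the ratio in \eqref{eq:budget} is therefore at least $1/\eps$, for every $\eps>0$.

{\em Proof of d).} Monotonicity gives $p_1+\dots+p_n\leq C+t_n/\delta_n$. So \eqref{eq:budget} implies $\delta_n\log t_n\to0$. Together with a), b) and c), this proves the claims on (C) and (A). Finally, suppose (S). For large $k$, \eqref{eq:mass} gives $\Gamma_k\geq\delta_{n_k}/2$, whence
\[
\sum_{n\in\cE_{k+1}}\gamma_n\delta_n=\sum_{n\in\cE_{k+1}}p_n\delta_n^2\leq2\delta_{n_k}^2\leq8\Gamma_k^2\ .
\]
Thus $\sum_n\gamma_n\delta_n<\infty$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{bfh} P. Bianchi, G. Fort, and W. Hachem, ``Performance of a distributed stochastic approximation algorithm,'' \emph{IEEE Trans. Inform. Theory}, vol. 59, no. 11, 2013; arXiv:1203.1505.
\bibitem{tba} J. Tsitsiklis, D. Bertsekas, and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Automat. Control}, vol. 31, no. 9, 1986.
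\bibitem{mbf} G. Morral, P. Bianchi, and G. Fort, ``Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks,'' arXiv:1410.6956, 2014.
\bibitem{sis} M. S. Stankovi\'c, N. Ili\'c, and S. S. Stankovi\'c, ``Distributed stochastic approximation: Weak convergence and network design,'' arXiv:1412.3158, 2014.
\bibitem{at} A. Aghajan and B. Touri, ``Distributed optimization over dependent random networks,'' arXiv:2010.01956, 2020.
\bibitem{sjk} A. K. Sahu, D. Jakoveti\'c, and S. Kar, ``Communication optimality trade-offs for distributed estimation,'' arXiv:1801.04050, 2018.
\bibitem{sjbk} A. K. Sahu, D. Jakoveti\'c, D. Bajovi\'c, and S. Kar, ``Communication-efficient distributed strongly convex stochastic optimization: Non-asymptotic rates,'' arXiv:1809.02920, 2018.
\bibitem{sn} K. Srivastava and A. Nedi\'c, ``Distributed asynchronous constrained stochastic optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 5, no. 4, 2011.
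\bibitem{llcz} X. Li, J. Liang, X. Chang, and Z. Zhang, ``Statistical estimation and online inference via Local SGD,'' in \emph{Proc. Conference on Learning Theory}, 2022.
\bibitem{rrk} A. Redder, A. Ramaswamy, and H. Karl, ``Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays,'' arXiv:2305.07091, 2023.
\bibitem{tn} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Automat. Control}, vol. 59, no. 2, 2014.
\bibitem{fh} P. Frasca and J. M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol. 49, 2013; arXiv:1111.4572.
\bibitem{ms} S. J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, vol. 109, no. 2, 1990.
\bibitem{benaim} M. Bena\"{\i}m, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999.
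\bibitem{kc} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inform. Theory}, vol. 52, no. 6, 2006.
\bibitem{aysal} T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, ``Broadcast gossip algorithms for consensus,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 7, 2009.
\bibitem{rs} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, Academic Press, 1971.
\end{thebibliography}

\end{document}
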